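# Contracting to the Noise Floor: A Short Convergence Proof for DGA-Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Although the convergence guarantee of Zhang and Yu (2026) for DGA-Muon has a familiar form, its proof runs to several pages. Like related proofs for Muon and normalized SGD, it expands the momentum error over the whole history of the algorithm and estimates initialization, noise and drift separately. In this work, we show that the expansion is unnecessary. We track one number, the amount by which the root-mean-square momentum error exceeds its noise floor. Each momentum update shrinks this excess by the momentum coefficient $\beta$, by Pythagoras' theorem and the inequality $\beta^2\le\beta$. This one-line estimate replaces all three earlier ones, with no martingale sum, geometric series or Young's inequality. We recover the full theorem, with slightly better constants. The same estimate also handles a diminishing step size with increasing momentum.

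## 1 Introduction

Muon (Jordan et al., 2024) trains a matrix parameter by moving it along the polar factor of a momentum buffer. DGA-Muon (Zhang and Yu, 2026) rescales the rows or columns of this factor using statistics of the raw gradients. The main theorem of Zhang and Yu is an explicit bound, of order $1/T+\sigma+\eta$, on the smallest expected gradient norm in $T$ steps. Here $\sigma$ is the noise level and $\eta$ is the step size. The delicate feature of the bound is the factor $\sqrt{(1-\beta)/(1+\beta)}$ multiplying $\sigma$, which expresses the variance reduction due to momentum.

Proofs of such bounds combine a descent inequality with an estimate of the distance between the momentum and the true gradient. Most of the work lies in the second part, for which there are two established methods. One goes back to Cutkosky and Mehta (2020). It unrolls the error recursion and bounds the resulting pieces separately. This method underlies the Muon analyses of Li and Hong (2025), Shulgin et al. (2025) and Peng et al. (2026), as well as the proof of Zhang and Yu. A compact version with the same error constants as ours appears in Andriianov et al. (2026), and Zhang and Lin (2026) use a similar separation of noise from drift for NorMuon. The other method combines orthogonality with Young's inequality to obtain a recursion for the mean squared error (Mokhtari et al., 2020; Cutkosky and Orabona, 2019). It works one step at a time, but in its usual form it does not give the bound at hand (see Subsection 3.2).

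In this work, we give a one-step argument that loses nothing against unrolling. We subtract the noise floor from the root-mean-square error and show that the remainder obeys a linear recursion with no noise term. We have not found this device in earlier analyses, and it is our contribution. The other ingredients are known: the descent step follows Cutkosky and Mehta, the orthogonality step is the starting point of the squared-error method, and the two inequalities of Lemma 1 are due to Zhang and Yu. We reprove the latter by a shorter argument. The proof is given in full in Section 4 and invokes no result from these papers.

## 2 Preliminaries: Muon and DGA-Muon

This section fixes the notation and the algorithm. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. For a random matrix $X$, we write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. This is a Hilbert space norm, and $\mathbb E\|X\|\le\|X\|_{\rm rms}$.

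The objective $f:\mathbb R^{m\times n}\to\mathbb R$ is differentiable and bounded below, and the initial point $W_1$ is deterministic. We set
$$
g_t=\nabla f(W_t),\qquad \Delta=f(W_1)-\inf f,\qquad \ell=\min(m,n).
$$

**Muon.** Given stochastic gradients $G_t$ and a coefficient $\beta\in[0,1)$, called $\beta_1$ by Zhang and Yu, the momentum is
$$
M_0=0,\qquad M_t=\beta M_{t-1}+(1-\beta)G_t .
$$
Muon moves along $O_t=UV^\top$, where $M_t=U\Sigma V^\top$ is a thin singular value decomposition. We make no rank assumption, and singular vectors with zero singular value may be kept or discarded.

**DGA-Muon.** For $m\le n$, the method starts from $v_0=0$ and computes
$$
v_t=\beta_2v_{t-1}+(1-\beta_2)\operatorname{diag}(G_tG_t^\top),\qquad
s_t=\frac{1}{\sqrt{v_t/(1-\beta_2^t)}+\delta}\in\mathbb R^{\ell},
$$
with $\beta_2\in[0,1)$, $\delta>0$ and entrywise operations. For $m>n$, it uses $G_t^\top G_t$ instead. The entries of $s_t$ are then clipped to lie between $c$ and $d$ times their median, where $0<c\le1\le d$. The update is
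$$
W_{t+1}=W_t-\eta\widetilde O_t,\qquad
\widetilde O_t=\begin{cases}\operatorname{Diag}(s_t)\,O_t,& m\le n,\\ O_t\operatorname{Diag}(s_t),& m>n.\end{cases}
$$

## 3 On the Origin of the Length of Existing Proofs

In this section, we locate the difficulty that our argument removes. The discussion is motivation only. Suppose that the gradient noise has variance at most $\sigma^2$ and that $g_t$ moves by at most $\rho$ per step. The theorem requires the average momentum error to be at most
$$
\nu+\frac{\beta\rho}{1-\beta}+O(1/T),\qquad\text{where}\quad \nu=\sigma\sqrt{\frac{1-\beta}{1+\beta}} .
$$
We call $\nu$ the *noise floor*.

### 3.1 Unrolled Errors

The triangle inequality, applied to a single momentum update, ignores cancellation in the noise and yields $\sigma$ in place of $\nu$. The standard remedy is to expand
$$
M_t-g_t=-\beta^tg_1+(1-\beta)\sum_{k=1}^t\beta^{t-k}(G_k-g_k)+\sum_{k=2}^t\beta^{t-k+1}(g_{k-1}-g_k).
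$$
Each piece then needs its own argument. The noise is squared, its martingale cross terms are removed, and a geometric series in $\beta^2$ is summed. The drift is bounded pathwise by a second geometric series. The initial term is averaged over $t$ by a third.

### 3.2 Squared Errors

Cancellation is visible in a single step if one works with $x_t=\|M_t-g_t\|_{\rm rms}$. Orthogonality and Young's inequality, with the usual weights, give
$$
x_t^2\le\beta^2(x_{t-1}+\rho)^2+(1-\beta)^2\sigma^2\le\beta x_{t-1}^2+\frac{\beta^2\rho^2}{1-\beta}+(1-\beta)^2\sigma^2 .
$$
Averaging and taking a square root now yields $\sigma\sqrt{1-\beta}$ in place of $\nu$. It also yields an initialization term of order $T^{-1/2}$ in place of $T^{-1}$.

**Summary.** Noise accumulates in squares, while drift and initial error accumulate linearly. The first method reconciles the two by separating them, and the second by squaring everything. We instead measure the error from the noise floor. The floor absorbs the fresh noise at each step, so only a linear recursion remains.

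## 4 Theoretical Analysis

We now prove the convergence theorem. As in the original statement, orthogonalization is exact.

**Assumptions.** Let $(\mathcal F_t)$ be the history of the algorithm, so that $W_t$ and $M_{t-1}$ are $\mathcal F_{t-1}$-measurable. The hypotheses of Zhang and Yu are as follows.

- **(A1)** $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y$.
- **(A2)** $\mathbb E[G_t\mid\mathcal F_{t-1}]=g_t$ and $\mathbb E\|G_t-g_t\|^2\le\sigma^2$ for all $t$.
- **(A3)** $\|G_t\|\le G_{\max}$ for all $t$.

Their theorem is stated in terms of constants with $0<s_{\min}\le(s_t)_i\le s_{\max}$ for all $t$ and $i$. We abbreviate
$$
R=\sqrt\ell\,s_{\max},\qquad \nu=\sigma\sqrt{\frac{1-\beta}{1+\beta}},\qquad\text{so that}\quad(1-\beta)^2\sigma^2=(1-\beta^2)\nu^2 .
$$

We begin with the only two facts about the update that we need.

**Lemma 1 (Size and Alignment).** *For every $t$, we have $\|\widetilde O_t\|\le R$ and $\langle M_t,\widetilde O_t\rangle\ge s_{\min}\|M_t\|$.*

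*Proof.* Transposing if necessary, we may take $\widetilde O_t=\operatorname{Diag}(s_t)O_t$. Then $\|\widetilde O_t\|\le s_{\max}\|O_t\|\le R$. The matrix $O_tM_t^\top=U\Sigma U^\top$ has a nonnegative diagonal, so
$$
\langle M_t,\widetilde O_t\rangle=\operatorname{tr}\big(\operatorname{Diag}(s_t)\,U\Sigma U^\top\big)\ge s_{\min}\operatorname{tr}\Sigma\ge s_{\min}\|M_t\|.\qquad\square
$$

In particular each $W_t$ is bounded, so by (A2) all expectations below are finite.

Integrating (A1) along a step gives $f(W_{t+1})\le f(W_t)-\eta\langle g_t,\widetilde O_t\rangle+L\eta^2R^2/2$. Put $e_t=\|M_t-g_t\|$. Lemma 1, with the triangle and Cauchy–Schwarz inequalities, then gives
$$
\begin{aligned}
s_{\min}\|g_t\|&\le\langle M_t,\widetilde O_t\rangle+s_{\min}e_t\le\langle g_t,\widetilde O_t\rangle+(s_{\min}+R)e_t\\
&\le\frac{f(W_t)-f(W_{t+1})}{\eta}+\frac{\eta LR^2}{2}+(s_{\min}+R)e_t .
\end{aligned}\tag{1}
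$$

To control $e_t$, we define the *excess* over the noise floor,
$$
r_t=\max\big\{0,\ \|M_{t-1}-g_t\|_{\rm rms}-\nu\big\}.
$$
In the identity $M_t-g_t=\beta(M_{t-1}-g_t)+(1-\beta)(G_t-g_t)$, the first summand is $\mathcal F_{t-1}$-measurable and the second has conditional mean zero. They are therefore orthogonal, and
$$
\|M_t-g_t\|_{\rm rms}^2\le\beta^2(\nu+r_t)^2+(1-\beta^2)\nu^2=\nu^2+2\beta^2\nu r_t+\beta^2r_t^2\le(\nu+\beta r_t)^2 .\tag{2}
$$
Since $\|g_{t+1}-g_t\|\le\eta LR$, it follows that $\|M_t-g_{t+1}\|_{\rm rms}\le\nu+\beta r_t+\eta LR$. We have proved the following.

**Lemma 2 (Contraction of the Excess).** *Under (A1) and (A2), for every $t$,*
$$
\mathbb E\,e_t\le\nu+\beta r_t\qquad\text{and}\qquad r_{t+1}\le\beta r_t+\eta LR .
$$

It remains to average over $t=1,\dots,T$. As $M_0=0$, we have $r_1\le\|g_1\|$. By Lemma 2, the mean $\bar r$ of $r_1,\dots,r_T$ satisfies $\bar r\le\|g_1\|/T+\beta\bar r+\eta LR$. Hence
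$$
\frac1T\sum_{t=1}^T\mathbb E\,e_t\le\nu+\beta\bar r\le\nu+\frac{\beta}{1-\beta}\Big(\frac{\|g_1\|}{T}+\eta LR\Big).
$$
Now take expectations in (1) and average. The function values telescope to at most $\Delta$, and dividing by $s_{\min}$ gives (3) below. The bound (4) follows from (3) term by term, because $1+R/s_{\min}\le(1+\sqrt\ell)s_{\max}/s_{\min}$ and, under (A3), $\|g_1\|=\|\mathbb EG_1\|\le G_{\max}$. This proves the theorem.

**Theorem 1 (Convergence of DGA-Muon).** *Assume (A1), (A2) and $0<s_{\min}\le(s_t)_i\le s_{\max}$ for all $t,i$. For every $\eta>0$, $\beta\in[0,1)$ and $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_t)\|\le\frac{\Delta}{\eta s_{\min}T}+\Big(1+\frac{R}{s_{\min}}\Big)\bigg[\nu+\frac{\beta}{1-\beta}\Big(\frac{\|\nabla f(W_1)\|}{T}+\eta LR\Big)\bigg]+\frac{\eta LR^2}{2s_{\min}} .\tag{3}
$$
*In particular, if (A3) also holds, then*
$$
\begin{aligned}
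\min_{1\le t\le T}\mathbb E\|\nabla f(W_t)\|\le{}&\frac{\Delta}{\eta s_{\min}T}+\frac{(1+\sqrt\ell)s_{\max}}{s_{\min}T}\cdot\frac{\beta G_{\max}}{1-\beta}+\frac{(1+\sqrt\ell)s_{\max}}{s_{\min}}\sqrt{\frac{1-\beta}{1+\beta}}\;\sigma\\
&+\frac{\beta\eta\sqrt\ell\,L(1+\sqrt\ell)s_{\max}^2}{(1-\beta)s_{\min}}+\frac{\eta\ell Ls_{\max}^2}{2s_{\min}} .
\end{aligned}\tag{4}
$$

The bound in Theorem 1 of Zhang and Yu is the right-hand side of (4) plus the nonnegative term $(1+\sqrt\ell)s_{\max}\sigma/(s_{\min}T)$. Their theorem therefore follows in full, including its summary form $O(1/T+\sigma+\eta)$ for a fixed step size.

Assumption (A3) plays no part in (3), although it remains the natural way to guarantee that $s_{\min}$ exists. Under (A3), the unclipped factors lie in $[1/(G_{\max}+\delta),\,1/\delta]$, and clipping only moves them toward their median.

**Remark: Diminishing Step Sizes.** Zhang and Yu leave diminishing step sizes untreated. Because (1) and (2) each concern a single step, they remain valid when the parameters follow a deterministic schedule. At step $t$, take the step size $\eta_t=\eta t^{-3/4}$ and the momentum coefficient $1-t^{-1/2}$. The corresponding floor $\nu_t$ is nonincreasing, with $\nu_1=\sigma$ and $\nu_t\le\sigma t^{-1/4}$. Define $r_t$ using $\nu_t$, and put $u_t=\nu_t+r_t=\max\{\nu_t,\|M_{t-1}-g_t\|_{\rm rms}\}$. Then (2) and $\nu_{t+1}\le\nu_t$ give
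$$
\mathbb E\,e_t\le\nu_t+r_t,\qquad u_{t+1}\le u_t-t^{-1/2}r_t+\eta_tLR .
$$
Multiplying the second inequality by the decreasing weight $w_t=\eta t^{-1/4}$ yields
$$
\eta_tr_t\le w_tu_t-w_{t+1}u_{t+1}+\eta^2LR/t .
$$
With $H_T=\sum_{t\le T}1/t$, we obtain $\sum_{t\le T}\eta_t\mathbb E\,e_t\le\eta u_1+\eta(\sigma+\eta LR)H_T$, where $u_1=\max\{\sigma,\|g_1\|\}$. Finally, multiply (1) by $\eta_t$, take expectations and sum. Since $\sum_{t\le T}\eta_t\ge\eta T^{1/4}$ and $\sum_{t\le T}\eta_t^2\le\eta^2H_T$,
$$
\min_{1\le t\le T}\mathbb E\|\nabla f(W_t)\|\le\frac{\Delta/\eta+(s_{\min}+R)\big(u_1+(\sigma+\eta LR)H_T\big)+\eta LR^2H_T/2}{s_{\min}T^{1/4}}=O\Big(\frac{\log T}{T^{1/4}}\Big).
$$
Thus DGA-Muon with this schedule attains the horizon-free rate known for normalized SGD with momentum (Yang et al., 2023; Hübler et al., 2023).
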